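# Polynomial-Time Kernel Contextual Bandits with Hidden Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Side observations should let a contextual bandit learner pay for the independence number $\alpha$ of the feedback graph instead of the number $K$ of actions. Existing efficient methods must see or model the graph, and for high-dimensional models their guarantees still hide a polynomial in $K$. We give a polynomial-time algorithm for linear and kernel models that never sees the graphs and does not know $\alpha$. Against an oblivious adversary its regret is $\tilde O(\alpha^{1/4}T^{3/4})$ in any dimension, with faster rates for kernels of smaller information gain. The noise may be independent across actions, or symmetric with arbitrary unknown correlations. Arbitrary bounded noise adds only a lower-order term $\tilde O(\sqrt{KT})$. The leading term is optimal up to logarithms for every strongly observable graph, even one that is fixed and known.

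## 1 Introduction

Our aim is to turn side observations into faster learning, in polynomial time. In the feedback graph model of Mannor and Shamir (2011), playing an action reveals the losses of its out-neighbors in a directed graph. Without contexts, the regret on a strongly observable graph is governed by its independence number $\alpha$ (Alon et al., 2015). Zhang et al. (2023) carried this model over to contextual bandits with a realizable mean loss. Their algorithm SquareCB.G has regret $\tilde O(\sqrt{\alpha T\,\mathrm{Reg}_{\mathsf{Sq}}})$, where $\mathrm{Reg}_{\mathsf{Sq}}$ is the regret of an online regression oracle. Two obstacles remain.

First, SquareCB.G must see the graph before it acts. When the graph is never shown, side observations are useful in stochastic bandits and can be useless in adversarial ones (Cohen et al., 2016). Zhang et al. (2023) ask on which side the realizable contextual problem falls. Their later work assumes that the graph can be predicted from the context (Zhang et al., 2024), which excludes adversarial graphs. To see the difficulty, suppose that all edges are present, except that the best action of each round is observed only by itself. Then $\alpha=1$, yet uniform exploration sees the action that matters once in $K$ rounds.

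Second, $\mathrm{Reg}_{\mathsf{Sq}}$ is summed over all observed actions, so it grows with $K$. Take the unit ball of a Hilbert space and random sign losses. If the $K$ actions of each round share one loss and one fresh orthonormal feature, every oracle has expected regret at least $K(2\sqrt T-1)$. With independent losses and $KT$ orthonormal features, it is still at least $2\sqrt{KT}-1$. The resulting guarantee is never below $K^{1/4}T^{3/4}$, the lower bound for *bandit* feedback (Abe et al., 2003). For these models it therefore certifies no gain from the graph.

**Contributions.** We propose ShareCB (Algorithm 1), which overcomes both obstacles for linear and kernel models against an oblivious adversary. It runs in polynomial time (Theorem 3.6). For every ridge parameter $\lambda\ge1$, its regret is
$$\tilde O\Big(\sqrt{T\big(\alpha\lambda B^2+(1+\nu/\lambda)\,\Gamma(\lambda)\big)}\Big)$$
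(Theorem 3.2). Here $B$ bounds the norm of the mean loss, $\Gamma$ is the information gain of $T$ points, and $\nu$ depends on the type of noise. Theorem 3.5 gives matching lower bounds for a fixed, known graph. Thus hiding the graph does not change the leading-order minimax regret, even for efficient learners. The table compares guarantees for $B=1$ in unrestricted dimension.

| Method | What it needs of the graph | Regret, up to logarithms |
|---|---|---|
| SupKernelUCB (Valko et al., 2013) | does not use it | $\sqrt{T\,\Gamma(1)}$, possibly linear |
| SquareCB (Foster and Rakhlin, 2020) | does not use it | $K^{1/2}T^{3/4}$ |
| SquareCB.G (Zhang et al., 2023) | shown in advance | $(\alpha K)^{1/2}T^{3/4}$ |
| **ShareCB**, independent or symmetric noise | nothing | $\alpha^{1/4}T^{3/4}$ |
| **ShareCB**, arbitrary noise | nothing | $\alpha^{1/4}T^{3/4}+\sqrt{KT}$ |
| Lower bound | fixed and known | $\alpha^{1/4}T^{3/4}$ |

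SquareCB and SquareCB.G also handle general function classes and adaptive adversaries, which we do not.

## 2 Problem Setting and Preliminary

There are $K\ge2$ actions and $T\ge2$ rounds. Before play starts, an adversary fixes for each round a context $x_t$, a directed graph $G_t$ on $[K]$, and a distribution on $[-1,1]^K$. The loss vectors $\ell_t$ are drawn from these distributions, independently across rounds. In round $t$ the learner sees $x_t$ and plays $a_t$. It then sees the out-neighborhood $O_t$ of $a_t$ in $G_t$ and the losses $(\ell_{t,a})_{a\in O_t}$. It learns nothing else about $G_t$.

**Graphs.** Each $G_t$ is *strongly observable*: every vertex has a self-loop or has incoming edges from all other vertices. An independent set has no edge, in either direction, between distinct members. We write $\alpha$ for the largest size of an independent set in any $G_t$. The learner does not know $\alpha$.

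**Other Notations.** Let $L=\log(2KT)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$. We write $\|v\|_A^2=v^\top Av$, $\langle A,A'\rangle=\operatorname{tr}(AA')$, and $q(S)=\sum_{a\in S}q_a$. The semidefinite order is $\preceq$.

**Realizability.** Each pair $(x_t,a)$ has a feature $\phi_{t,a}$ in a Hilbert space, with $\|\phi_{t,a}\|\le1$. The learner can evaluate inner products of features.

**Assumption 1.** *For a known $B\ge1$, there is $\theta^\star$ with $\|\theta^\star\|\le B$ such that $f_t^\star(a):=\mathbb E\,\ell_{t,a}=\langle\theta^\star,\phi_{t,a}\rangle$ for all $t$ and $a$.*

The contexts, graphs and noise distributions may all depend on $\theta^\star$. By orthonormalizing features as they arrive, we may take the Hilbert space to be $\mathbb R^{KT}$.

**Regret.** We bound $\mathrm{Reg}=\mathbb E\sum_t\big(f_t^\star(a_t)-\min_af_t^\star(a)\big)$.

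**Information Gain.** As usual for kernel bandits (Srinivas et al., 2010), the learner is given a nonincreasing function $\Gamma$ such that
$$\log\det\Big(I+\lambda^{-1}\sum_{t=1}^T\phi_{t,b_t}\phi_{t,b_t}^\top\Big)\le\Gamma(\lambda)\qquad\text{for all }b_1,\dots,b_T\in[K],\ \lambda\ge1 .$$
The choice $\Gamma(\lambda)=1+T/\lambda$ is always valid, so we assume $1\le\Gamma(\lambda)\le1+T/\lambda$.

**Noise.** Let $\xi_t=\ell_t-f_t^\star\in\mathbb R^K$. We distinguish three cases.

1. *Sub-Gaussian noise:* $\mathbb E e^{\langle v,\xi_t\rangle}\le e^{\|v\|^2}$ for all $v$. By Hoeffding's lemma, this covers independent coordinates and the multiclass zero-one loss. Set $\nu(\alpha)=1$.
2. *Symmetric noise:* $\xi_t$ and $-\xi_t$ have the same law. The correlations are unknown and may change every round. Set $\nu(\alpha)=B^2$.
3. *Arbitrary noise:* no condition. Set $\nu(\alpha)=K/\alpha$.

The case affects only how the algorithm is tuned. Our bounds are in terms of
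$$D(\alpha)=\inf_{\lambda\ge1}\Big\{\alpha\lambda B^2+\big(1+\nu(\alpha)/\lambda\big)\Gamma(\lambda)\Big\}.\tag{1}$$

## 3 Algorithms and Regret Bounds

### 3.1 Algorithms via Cost Sharing

The algorithm rests on two ideas.

- **Sharing the cost of prediction.** We express the bias and variance of predicting all current actions as one matrix-valued cost. Duality splits this cost into prices for the individual actions. Sampling in proportion to the prices observes an $\Omega(1/\alpha)$ share of the cost, whatever the graph is.
- **Halving.** Correlated noise can ruin some predictions, but we arrange that it cannot ruin most of them. We accept the half with the smallest empirical variance and pass the rest to an independent predictor.

The algorithm proceeds in *runs*. A run uses a guess $\hat\alpha<2K$ for $\alpha$, which is a power of two. It minimizes the objective in (1), at $\hat\alpha$, over $\lambda\in\{1,2,4,\dots\}$. Call the minimizer $\lambda$ and the value $\hat D$. Rounding $\lambda$ up at most doubles the objective, so $\hat D\le2D(\hat\alpha)$. Set
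$$J=2+\lceil\log_2K\rceil,\qquad \eta=1/(2560\,\hat\alpha J).$$

**Units.** A *unit* is a predictor with a batch size $m$ and a capacity $k=\hat\alpha m$. In every round it is handed a set $V_t$ of at most $k$ actions. It learns only from the rounds assigned to it.

From such a round $s$ it may keep a *record*. This consists of a set $S_s\subseteq V_s$ of observed actions, the matrix $\Phi_s$ with rows $\phi_{s,a}^\top$ for $a\in S_s$, and the losses $y_s=(\ell_{s,a})_{a\in S_s}$. A record is either an *anchor*, with $|S_s|=1$, or a *batch*, with $|S_s|\le m$. Define
$$\Sigma_t=\lambda I+\sum_{\text{anchors }s<t}\Phi_s^\top\Phi_s,\qquad r_t^2=\max\Big\{\frac1{\lambda T},\ \max_{a\in V_t}\|\phi_{t,a}\|_{\Sigma_t^{-1}}^2\Big\}.$$

**Plans.** A weight vector $w$ has a component $w_s\in\mathbb R^{S_s}$ for each record $s<t$. It gives the prediction $\sum_s\langle w_s,y_s\rangle$. When used for action $a$, it leaves the residual feature $\psi_a(w)=\phi_{t,a}-\sum_s\Phi_s^\top w_s$. Call $w$ *admissible* if
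$$\sum_s\|w_s\|^2\le2Jr_t^2,\qquad\max\{\|w_s\|^2,\|\Phi_s^\top w_s\|^2\}\le2Jr_t^2/\lambda\quad\text{for all }s.\tag{2}$$

A *plan* for $S\subseteq V_t$ is a tuple $z=(U,(w_a)_{a\in S})$, where $U\succeq0$, each $w_a$ is admissible, and $U\succeq\psi_a(w_a)\psi_a(w_a)^\top$ for all $a\in S$. Its *cost* is the block-diagonal matrix
$$C_t(z)=\operatorname{diag}\bigg(\frac U\lambda,\ \Big(r_s^{-2}\sum_{a\in S}w_{a,s}w_{a,s}^\top\Big)_{\text{batches }s<t}\bigg).\tag{3}$$
We pad with zeros so that all costs act on $\mathbb R^{KT}\oplus(\mathbb R^K)^T$, which has dimension $2KT$. The first block controls the largest bias, for every $\theta^\star$. The other blocks control the total variance, for every correlation structure.

**Prices.** A unit keeps a symmetric matrix $X_t$, initially $0$. In each round it computes a plan $z_t$ for $V_t$ and prices $q\in\mathbb R_{\ge0}^{V_t}$. With $\rho=\exp(X_t+\eta C_t(z_t))$, they must satisfy
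$$\langle\rho,C_t(z_t)\rangle\le q(V_t)+1,\tag{4}$$
$$q(S)\le\langle\rho,C_t(z)\rangle\quad\text{for every }S\subseteq V_t\text{ and every plan }z\text{ for }S.\tag{5}$$
In words, the prices cover the cost of the plan, and no subset is charged more than it would cost on its own. Section 3.3 explains how to find them. If $V_t$ is empty we take $U=0$.

**Reference plans.** After observing a batch, the unit compares its cost with that of predicting only this batch.

**Lemma 3.1.** *For any sequence of records, each batch $S_t$ has an explicit plan $\bar z_t$, computable in round $t$ without using any losses, such that $\sum_{\text{batches }t}C_t(\bar z_t)\preceq10J\cdot I$.*

The plan splits the spectrum of each batch into $J$ dyadic bands and runs a separate ridge regression for each band. Its formula is (8) in Appendix A.1, where the lemma is proved.

---

**Algorithm 1: ShareCB.** Begin with $\hat\alpha=1$. Break all ties by a fixed rule.

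At the start of a run, let $H$ be the least positive integer with $2^H\ge\sqrt{T/(L^5\hat D)}$. Let $m_0$ be the least number in $\{1,2,4,\dots\}$ with $\hat\alpha m_0\ge K$. For each *stage* $h=0,\dots,H-1$, create a chain of empty units with batch sizes $m_0,m_0/2,\dots,1$. In each round $t$:

1. **Predict and eliminate.** Let $\mathcal A_0=[K]$. For $h=0,\dots,H-1$, if $|\mathcal A_h|=1$, hand the empty set to every unit of stage $h$ and let $\mathcal A_{h+1}=\mathcal A_h$. Otherwise hand $\mathcal A_h$ to the first unit and proceed as follows.
   - Each unit in turn computes $z_t$, $q$, and $\sigma_{t,a}^2=\sum_s\langle w_{a,s},y_s\rangle^2$ for $a\in V_t$.
   - If $m\ge2$, it passes the $\min\{|V_t|,k/2\}$ actions with the largest $\sigma_{t,a}$ to the next unit and *answers* the rest. If $m=1$, it answers all of $V_t$.
   - The answer $\hat f_h(a)$ is $\sum_s\langle w_{a,s},y_s\rangle$, clipped to $[-1,1]$.
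   - Let $\mathcal A_{h+1}=\{a\in\mathcal A_h:\hat f_h(a)\le\min_{b\in\mathcal A_h}\hat f_h(b)+2^{-h}\}$.
2. **Assign the round.** Draw a stage $h$ with probability $2^h/(2^H-1)$, a uniformly random unit of that stage, and a uniformly random mode, *anchor* or *batch*. The remaining steps concern this unit. If $V_t=\emptyset$, play the first action of $\mathcal A_h$ and end the round.
3. **Play.** In anchor mode, let $b\in V_t$ maximize $\|\phi_{t,b}\|_{\Sigma_t^{-1}}$. In batch mode, draw $b\in V_t$ in proportion to $q$, or uniformly if $q=0$. Let $b'$ be the first action of $\mathcal A_h\setminus\{b\}$. Play $b$ or $b'$, each with probability $1/2$.
4. **Update.** In anchor mode, record $S_t=\{b\}$ if $b\in O_t$. In batch mode, record as $S_t$ the $m$ highest-priced actions of $O_t\cap V_t$, or all of them if there are fewer, and set
$$X_{t+1}=X_t+\eta\,C_t(z_t)-C_t(\bar z_t)/(10J).$$
5. **Restart.** If $\operatorname{tr}e^{X_{t+1}}>(2KT)^3$, start a new run, and double $\hat\alpha$ unless $\hat\alpha\ge K$.

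---

### 3.2 Regret Bounds

#### 3.2.1 Hidden Graphs

**Theorem 3.2.** *Under Assumption 1, for every sequence of strongly observable graphs with independence numbers at most $\alpha$, Algorithm 1 guarantees*
$$\mathrm{Reg}\le O\big(L^{9/2}\sqrt{T\,D(\alpha)}\big).$$

The proof, in Appendix A.4, combines two lemmas. The first is the only place where the independence number is used.

**Lemma 3.3.** *A run with $\hat\alpha\ge\alpha$ ends in a restart with probability at most $1/T$.*

The second says that until a restart occurs, the answers are accurate for all actions at once. It holds even if the guess is wrong.

**Lemma 3.4.** *Fix a run with last round $\tau$, and one of its units. Let $\pi$ be the probability that a round is assigned to this unit in batch mode. Let $e_t$ be the largest absolute error among the unit's answers in round $t$, or $0$ if there are none. Then $\pi\,\mathbb E\sum_{t\le\tau}e_t^2\le O(L^3\hat D)$.*

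The lemmas are proved in Appendices A.2 and A.3.

#### 3.2.2 Lower Bound for Known Graphs

**Theorem 3.5.** *Let $G$ be any graph on $[K]$ with independence number $\alpha$. Let $\beta\in(0,1]$ and $T\ge(2\alpha)^{\max\{5,1/\beta\}}$. There is a feature sequence, with information gain at most $(2/\beta)(T/\lambda)^\beta$ for all $\lambda$, for which the following holds. Every learner, even one told that $G_t=G$ for all $t$, has*
$$\mathrm{Reg}\ge\Omega\big(\sqrt T\,(\alpha T)^{\beta/(2+2\beta)}\big)$$
*on some instance with $B=1$ and independent losses.*

The proof is in Appendix A.5.

### 3.3 Implementation

**Theorem 3.6.** *Whenever $X_t\succeq-I$, a plan and prices satisfying (4) and (5) exist. They can be found deterministically, without using any losses, in time polynomial in $K$, $T$ and $\operatorname{tr}e^{X_t}$. Hence Algorithm 1 runs in time polynomial in $K$ and $T$.*

Time is counted in real arithmetic operations, eigendecompositions, and evaluations of the kernel and of $\Gamma$. The plan approximately minimizes the convex function $\operatorname{tr}\exp(X_t+\eta C_t(z))$. The prices come from the multipliers of the constraints $U\succeq\psi_a\psi_a^\top$. The details are in Appendix A.6.

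## 4 Examples with Closed-Form Rates

**Polynomial information gain.** The following rate matches Theorem 3.5 in both $\alpha$ and $T$.

**Corollary 4.1.** *Let $B=1$ and $\beta\in(0,1]$. Suppose that $\Gamma(\lambda)=\tilde O((T/\lambda)^\beta)$ for $1\le\lambda\le T$, and that $T\ge\alpha^{1/\beta}$. For sub-Gaussian or symmetric noise,*
$$\mathrm{Reg}\le\tilde O\big(\sqrt T\,(\alpha T)^{\beta/(2+2\beta)}\big).$$
*For arbitrary noise the same holds with an additional term $\tilde O(\sqrt{KT})$.*

*Proof.* Let $N=(\alpha T)^{\beta/(1+\beta)}$ and $\lambda=N/\alpha\in[1,T]$. Then $\alpha\lambda=(T/\lambda)^\beta=N$. In the first two noise cases $\nu/\lambda\le1$, so $D(\alpha)=\tilde O(N)$. In the third, $\nu/\lambda=K/N$, so $D(\alpha)=\tilde O(N+K)$. ∎

**Arbitrary kernels.** Every feature sequence satisfies the condition with $\beta=1$. This gives the rate $\tilde O(\alpha^{1/4}T^{3/4})$, which is trivially true when $T<\alpha$. For arbitrary noise, the extra term is dominated once $T\ge K^2/\alpha$.

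**Inventory graph.** In the inventory example of Zhang et al. (2023), a stock level in $[0,1]$ reveals the loss of every lower level, so $\alpha=1$. All losses are functions of one demand, so they are strongly correlated. Suppose the mean loss has norm at most $1$ and is $1$-Lipschitz in the level. A grid of about $T^{1/4}$ levels gives regret $\tilde O(T^{3/4})$ against the best continuous policy. The SquareCB.G guarantee, $\sqrt K\,T^{3/4}+T/K$, is of order $T^{5/6}$ at best.

## 5 Related Work

The closest works are Zhang et al. (2023, 2024) and Cohen et al. (2016), discussed above. Cohen et al. use Turán's theorem to explore a hidden graph without contexts. Liu et al. (2018) analyze Thompson sampling on hidden graphs in a Bayesian setting without contexts. Lemma A.1 is a weighted form of this kind of argument, with a cap on the number of observations kept. Singh et al. (2020) and Wang et al. (2021) study finite-dimensional linear contextual models with side observations, the former with known graphs and the latter with stochastic contexts and adversarial losses.

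Dimension-free linear contextual bandits go back to Abe and Long (1999) and Abe et al. (2003). Our stage probabilities are a dyadic form of their inverse gap weighting. Our lower bound combines their construction with that of Mannor and Shamir (2011). Giving each stage its own data, so that its design is independent of its noise, is due to Auer (2002). See also Chu et al. (2011) and Valko et al. (2013).

Several other tools are classical.

- The trace-exponential potential is that of matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007). We use it in the manner of online load balancing (Aspnes et al., 1997).
- The duality behind the constraints $U\succeq\psi_a\psi_a^\top$ is that of optimal quantum measurement (Yuen et al., 1975).
- Obtaining cost shares from dual variables follows Owen (1975).
- The exponential inequalities in Lemma A.2 adapt those of de la Peña (1999) and Cesa-Bianchi et al. (2007).

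To our knowledge, exploring a hidden graph by cost shares is new, as is the treatment of correlated noise by spectral bands and halving.

## 6 Discussion

For linear and kernel models, a polynomial-time learner can obtain the full benefit of side observations without seeing the graph that generates them. For these models and an oblivious adversary, the question of Zhang et al. (2023) thus has a positive answer: the lower bound of Cohen et al. (2016) for adversarial losses does not carry over.

The result has limits. The running time is a polynomial of high degree, and we do not claim that the algorithm is practical. We do not treat weakly observable graphs. We also do not know whether the term $\sqrt{KT}$ can be removed in polynomial time when the noise is both correlated and asymmetric.

Some restriction on the adversary is to be expected. With bandit feedback in dimension $d=K$ and $B=1$, Theorem 3.2 gives $\tilde O(\sqrt{dT})$. Jin (2026) shows, for Gaussian noise, that adaptive contexts force regret $\Omega(d^{3/4}\sqrt T)$. Whether the dimension-free rate $\alpha^{1/4}T^{3/4}$ can be attained efficiently against adaptive contexts and graphs is left open.

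## A Omitted Details in Section 3

When analyzing a run, we condition on the history before it. The remaining contexts and graphs are fixed, and the remaining losses keep their laws. Sums over $t$ begin at the first round of the run. We imagine that the run continues to round $T$ without restarting, so that the real run agrees with it through round $\tau$. Lemma 3.1 gives $X_t\succeq-I$ at all times, so this continuation is well defined by Theorem 3.6. We write $\nu=\nu(\hat\alpha)$.

### A.1 Proof of Lemma 3.1

**Spectral bands.** For a batch $s$, let
$$M_s=\Phi_s\big(I+r_s^{-2}\Sigma_s^{-1}\big)\Phi_s^\top.$$
Since $S_s\subseteq V_s$, the diagonal entries of $M_s$ are at most $2$, and its spectrum lies in $[0,2K]$. Let $\Pi_{s,0}$ be its spectral projector for $[0,1]$. For $1\le j<J$, let $\Pi_{s,j}$ be its spectral projector for $(2^{j-1},2^j]$. These $J$ projectors sum to $I$.

Set $R_{s,j}=2^{-j}\Pi_{s,j}\Phi_s$ for a batch and $R_{s,j}=\Phi_s$ for an anchor. In both cases let $\Delta_{s,j}=\Phi_s^\top R_{s,j}$. Then
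$$R_{s,j}^\top R_{s,j}\preceq\Delta_{s,j}\preceq I\quad\text{for every record,}\tag{6}$$
$$2^jR_{s,j}\Sigma_s^{-1}R_{s,j}^\top\preceq r_s^2\,\Pi_{s,j}\quad\text{for every batch.}\tag{7}$$
For an anchor, (6) is immediate. For a batch, $R_{s,j}^\top R_{s,j}=2^{-j}\Delta_{s,j}$. The other two inequalities follow from $\Pi_{s,j}M_s\Pi_{s,j}\preceq2^j\Pi_{s,j}$, by keeping one of the two summands of $M_s$.

**The plan.** Let $\Sigma_{t,j}=\lambda I+\sum_{\text{records }s<t}\Delta_{s,j}$, so that $\Sigma_{t,j}\succeq\Sigma_t\succeq\lambda I$. Fix a batch $t$. For $a\in S_t$, let $\mathbf e_a$ be the corresponding basis vector of $\mathbb R^{S_t}$, and put
$$u_{a,j}=\Sigma_{t,j}^{-1}\Phi_t^\top\Pi_{t,j}\mathbf e_a,\qquad Q_{t,j}=\Sigma_{t,j}^{-1}\Delta_{t,j}\Sigma_{t,j}^{-1}.$$
The plan $\bar z_t$ is
$$\bar w_{a,s}=\sum_jR_{s,j}u_{a,j},\qquad\bar U_t=5\lambda^2\sum_jQ_{t,j}.\tag{8}$$

**The weights are admissible.** We have
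$$\sum_j\|u_{a,j}\|_{\Sigma_{t,j}}^2\le r_t^2\sum_j\mathbf e_a^\top\Pi_{t,j}M_t\Pi_{t,j}\mathbf e_a=r_t^2(M_t)_{aa}\le2r_t^2.$$
By Cauchy–Schwarz and (6),
$$\sum_s\|\bar w_{a,s}\|^2\le J\sum_j\sum_su_{a,j}^\top\Delta_{s,j}u_{a,j}\le2Jr_t^2.$$
Also by (6), $R_{s,j}$ and $\Delta_{s,j}$ have operator norm at most $1$. Hence $\|\bar w_{a,s}\|^2$ and $\|\Phi_s^\top\bar w_{a,s}\|^2$ are both at most $J\sum_j\|u_{a,j}\|^2\le2Jr_t^2/\lambda$. This proves (2).

**The matrix $\bar U_t$ dominates the residuals.** Since $\phi_{t,a}=\sum_j\Sigma_{t,j}u_{a,j}$, the residual is $\psi_a(\bar w_a)=\lambda\sum_ju_{a,j}$.

Let $c_{a,j}=2^j\|\Pi_{t,j}\mathbf e_a\|^2$. Any orthogonal projector satisfies $\Pi\mathbf e_a\mathbf e_a^\top\Pi\preceq\|\Pi\mathbf e_a\|^2\Pi$, so $u_{a,j}u_{a,j}^\top\preceq c_{a,j}Q_{t,j}$. From $\sum_j2^j\Pi_{t,j}\preceq I+2M_t$ we get $\sum_jc_{a,j}\le5$. Therefore, for every vector $\theta$,
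$$\langle\theta,\psi_a(\bar w_a)\rangle^2\le\lambda^2\Big(\sum_j\sqrt{c_{a,j}\,\theta^\top Q_{t,j}\theta}\Big)^2\le\theta^\top\bar U_t\theta.$$
So $\bar z_t$ is a plan for $S_t$.

**The total cost.** The matrix $Y=\Sigma_{t,j}^{-1/2}\Delta_{t,j}\Sigma_{t,j}^{-1/2}$ satisfies $0\preceq Y\preceq I$, so $I-(I+Y)^{-1}\succeq Y/2$. Equivalently, $Q_{t,j}\preceq2(\Sigma_{t,j}^{-1}-\Sigma_{t+1,j}^{-1})$. The inverses are nonincreasing in $t$, so for every $s$,
$$\sum_{\text{batches }t\ge s}Q_{t,j}\preceq2\Sigma_{s,j}^{-1}\preceq2\Sigma_s^{-1}\preceq(2/\lambda)I.$$
This bounds the first block of the total cost: $\sum_t\bar U_t/\lambda\preceq10J\cdot I$.

Now fix a batch $s$. Since $\sum_{a\in S_t}u_{a,j}u_{a,j}^\top=2^jQ_{t,j}$, each later batch $t$ satisfies
$$\sum_{a\in S_t}\bar w_{a,s}\bar w_{a,s}^\top\preceq J\sum_j2^jR_{s,j}Q_{t,j}R_{s,j}^\top.$$
Sum over $t>s$ and apply (7). The total is at most $2Jr_s^2\sum_j\Pi_{s,j}=2Jr_s^2I$. So block $s$ of the total cost is at most $2J\cdot I$. ∎

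### A.2 Proof of Lemma 3.3

**Lemma A.1.** *Let $\hat\alpha\ge\alpha$. Given the past, and given that round $t$ is assigned to a unit in batch mode, $\mathbb E\,q(S_t)\ge q(V_t)/(128\hat\alpha)$.*

*Proof.* Assume $q(V_t)>0$ and let $p=q/q(V_t)$. Let $V'=\{a\in V_t:p_a\ge1/(2k)\}$. Since $|V_t|\le k$, we have $p(V')\ge1/2$. Let $N[a]$ consist of $a$ and its out-neighbors in $G_t$, and let
$$W=\{a\in V':p(N[a]\cap V')<1/(8\hat\alpha)\}.$$
Apply Lemma B.1 to the undirected graph induced on $W$. Each of its edges is present in at least one direction, so
$$\frac{p(W)^2}{2\hat\alpha}\le\sum_{a\in W}p_a\,p(N[a]\cap W)\le\frac{p(W)}{8\hat\alpha}.$$
Thus $p(W)\le1/4$, and $b\in V'\setminus W$ with probability at least $1/4$.

By strong observability, $b$ is observed by $b$ or by $b'$. So the out-neighborhoods of $b$ and $b'$ together contain $N[b]$. When $b\in V'\setminus W$, at least one of them has $p$-mass at least $1/(16\hat\alpha)$ inside $V'$. Hence $p(O_t\cap V')\ge1/(16\hat\alpha)$ with probability at least $1/8$.

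On this event there are two cases. Either $S_t$ contains $O_t\cap V'$, or $S_t$ consists of $m$ elements of $V'$ and so has mass at least $m/(2k)=1/(2\hat\alpha)$. In both cases $p(S_t)\ge1/(16\hat\alpha)$. ∎

*Proof of Lemma 3.3.* Fix a unit and a round in which it makes a batch update. The tangent inequality of Lemma B.2 and (4) give
$$\operatorname{tr}\rho\le\operatorname{tr}e^{X_t}+\eta\langle\rho,C_t(z_t)\rangle\le\operatorname{tr}e^{X_t}+\eta\,q(V_t)+\eta.$$
By Lemma 3.1, $Y=C_t(\bar z_t)/(10J)$ satisfies $0\preceq Y\preceq I$, so $e^{-Y}\preceq I-Y/2$. The Golden–Thompson inequality and (5) give
$$\operatorname{tr}e^{X_{t+1}}\le\operatorname{tr}(\rho e^{-Y})\le\operatorname{tr}\rho-\frac{q(S_t)}{20J}.$$
By Lemma A.1, the term $q(S_t)/(20J)$ has conditional expectation at least $\eta\,q(V_t)$. So $\operatorname{tr}e^{X_t}$ grows in expectation by at most $\eta\le1$ in such a round. In all other rounds it does not change.

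Therefore $\operatorname{tr}e^{X_t}+(T+1-t)$ is a nonnegative supermartingale with initial value at most $3KT$. By the maximal inequality, it ever exceeds $(2KT)^3$ with probability at most $3KT/(2KT)^3$. There are at most $KT$ units, and a union bound completes the proof. ∎

### A.3 Proof of Lemma 3.4

Write $z_t=(U_t,(w_{t,a})_{a\in V_t})$ for the unit's plan, and let
$$N_{t,a}=\sum_s\langle w_{t,a,s},\,y_s-\Phi_s\theta^\star\rangle.$$
Before clipping, the prediction error for $a$ is $N_{t,a}-\langle\theta^\star,\psi_a(w_{t,a})\rangle$. Clipping does not increase the error, so the squared error of an answer is at most
$$2\,\theta^{\star\top}U_t\theta^\star+2N_{t,a}^2.\tag{9}$$

**Lemma A.2.** *With probability at least $1-1/T$, for all $t$ and all $a\in V_t$,*
$$N_{t,a}^2\le O\big(L\,\sigma_{t,a}^2+L^3(1+\nu/\lambda)\,r_t^2\big).$$

*Proof.* **Independence.** Draw the learner's randomness in advance: the assignments, one uniform variable per round for sampling $b$, and one coin per round. Condition on all of it. Order the units by stage, and within a stage by position in the chain.

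The sets $\mathcal A_h$ and $V_t$ that a unit receives are computed from the outputs of earlier units. Its plans, prices, played actions, recorded sets and matrices $X_t$ are computed from these sets, the features and the fixed graphs. They never use the unit's own recorded losses. Those losses affect only its answers and the set it passes on.

By induction over the units, a unit's recorded sets, weights and radii $r_t$ are functions of the losses in rounds assigned to earlier units. Now condition also on the losses in all rounds not assigned to our unit. Its sets $V_t$ and $S_s$, its weights and its radii become deterministic. Its vectors $y_s$ remain independent, with their original laws.

**One record.** We claim that if $\max\{\|v\|,\|\Phi_s^\top v\|\}\le1/(5\sqrt\nu)$, then
$$\mathbb E\exp\big(\langle v,y_s-\Phi_s\theta^\star\rangle-\langle v,y_s\rangle^2-\|v\|^2\big)\le1.\tag{10}$$
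Write $\langle v,y_s\rangle=\mu+Z$, where $\mu=\langle\Phi_s^\top v,\theta^\star\rangle$ and $\mathbb EZ=0$.

- For sub-Gaussian noise, (10) is immediate.
- For symmetric noise, $\nu=B^2$ gives $|\mu|\le1/5$. Using $\cosh x\le e^{x^2/2}$ and $(1-2\mu)^2\le2$,
$$\mathbb Ee^{Z-(\mu+Z)^2}=\mathbb E\big[e^{-\mu^2-Z^2}\cosh((1-2\mu)Z)\big]\le1.$$
- For arbitrary noise, $m\le m_0<2K/\hat\alpha=2\nu$, so $|\mu+Z|\le\sqrt m\,\|v\|\le1/2$. Using $e^{x-x^2}\le1+x$ for $x\ge-1/2$,
$$\mathbb Ee^{Z-(\mu+Z)^2}\le e^{-\mu}(1+\mu)\le1.$$

**All records.** Fix $t$ and $a$, and let $\zeta_0=\big(50J(1+\nu/\lambda)r_t^2\big)^{-1/2}$. For $0<\zeta\le\zeta_0$, condition (2) shows that (10) applies to each $v=\pm\zeta w_{t,a,s}$. It also gives $\zeta^2\sum_s\|w_{t,a,s}\|^2\le1$. Multiply (10) over $s$ and use Markov's inequality. With probability at least $1-2\delta$,
$$\zeta|N_{t,a}|\le\zeta^2\sigma_{t,a}^2+1+\log(1/\delta).$$
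Take $\delta=1/(2JKT^2)$, and a union bound over $t$, $a$, and $\zeta\in\{2^{-i}\zeta_0:0\le i<J\}$.

Choose the largest $\zeta$ in this grid with $\zeta^2\sigma_{t,a}^2\le L$. One exists because $\sigma_{t,a}^2\le2JKr_t^2$. Then $|N_{t,a}|\le O(L)/\zeta$ and $\zeta^{-2}\le\max\{\zeta_0^{-2},4\sigma_{t,a}^2/L\}$. Since $J=O(L)$, the lemma follows. ∎

*Proof of Lemma 3.4.* Let $\mathcal B$ be the set of rounds assigned to the unit in batch mode. The quantities $e_t$, $r_t$ and $\mathbf 1\{t\le\tau\}$ are determined before round $t$ is assigned. Hence
$$\pi\,\mathbb E\sum_{t\le\tau}e_t^2=\mathbb E\sum_{t\in\mathcal B,\,t\le\tau}e_t^2,\qquad\mathbb E\sum_{t\in\mathcal B}r_t^2=\pi\,\mathbb E\sum_tr_t^2.\tag{11}$$

**Radii.** When $V_t\ne\emptyset$, the maximizer $b$ of $\|\phi_{t,b}\|_{\Sigma_t^{-1}}$ becomes an anchor with probability at least $\pi/2$, by strong observability. Using $x\le2\log(1+x)$ on $[0,1]$,
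$$\sum_{\text{anchors }s}\|\Phi_s^\top\|_{\Sigma_s^{-1}}^2\le2\log\det(\Sigma_{T+1}/\lambda)\le2\Gamma(\lambda).$$
The floor $1/(\lambda T)$ in $r_t^2$ adds at most $1$ in total. So
$$\mathbb E\sum_{t\in\mathcal B}r_t^2\le4\Gamma(\lambda)+1\le5\Gamma(\lambda).\tag{12}$$

**Bias.** Let $\mathcal B'=\{t\in\mathcal B:t<\tau\}$. No restart occurs before round $\tau$, so $X_\tau\preceq3L\cdot I$. Together with Lemma 3.1, this gives
$$\sum_{t\in\mathcal B'}C_t(z_t)\preceq\kappa I,\qquad\kappa=(3L+1)/\eta=O(\hat\alpha L^2).\tag{13}$$
The first block of (13) yields $\sum_{t\in\mathcal B'}\theta^{\star\top}U_t\theta^\star\le\kappa\lambda B^2$.

**Variance.** Let $\sigma_t^2$ be the largest $\sigma_{t,a}^2$ among answered actions, or $0$ if there are none. By (2), records of size one contribute at most $2Jr_t^2$ to any $\sigma_{t,a}^2$. If $m=1$, this bounds $\sigma_t^2$. If $m\ge2$, each answered action has $k/2$ passed actions with at least its variance, so $\sigma_t^2\le(2/k)\sum_{a\in V_t}\sigma_{t,a}^2$. In both cases
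$$\sigma_t^2\le4Jr_t^2+\frac2k\sum_{\text{batches }s<t}y_s^\top\Big(\sum_{a\in V_t}w_{t,a,s}w_{t,a,s}^\top\Big)y_s.$$
Sum over $t\in\mathcal B'$. Use block $s$ of (13), and $\|y_s\|^2\le m=k/\hat\alpha$:
$$\sum_{t\in\mathcal B'}\sigma_t^2\le\Big(4J+\frac{2\kappa}{\hat\alpha}\Big)\sum_{t\in\mathcal B}r_t^2=O(L^2)\sum_{t\in\mathcal B}r_t^2.$$
The factor $\hat\alpha$ cancels here because batches are capped at size $m$.

**Conclusion.** Always $e_t^2\le4$. So round $\tau$ and the failure event of Lemma A.2 together contribute at most $8$ to the first expression in (11). For the remaining terms, (9), Lemma A.2, the bias and variance bounds, and (12) give
$$\pi\,\mathbb E\sum_{t\le\tau}e_t^2\le8+2\kappa\lambda B^2+O(L^3)(1+\nu/\lambda)\Gamma(\lambda)=O(L^3\hat D).\qquad∎$$

### A.4 Proof of Theorem 3.2

**One round.** Let $e_{t,h}=\max_{a\in\mathcal A_h}|\hat f_h(a)-f_t^\star(a)|$, with $e_{t,h}=0$ if $|\mathcal A_h|=1$. Let $\mu_h=\min_{a\in\mathcal A_h}f_t^\star(a)$.

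If $2e_{t,h}\le2^{-h}$, a best action of $\mathcal A_h$ survives, and $\mu_{h+1}=\mu_h$. Otherwise the minimizer of $\hat f_h$ survives, and $\mu_{h+1}\le\mu_h+2e_{t,h}\le\mu_h+4\cdot2^he_{t,h}^2$. In addition, every $a\in\mathcal A_{h+1}$ satisfies
$$f_t^\star(a)\le\mu_h+2^{-h}+2e_{t,h}\le\mu_h+2^{1-h}+2^he_{t,h}^2.$$
It follows that every $a\in\mathcal A_h$ satisfies
$$f_t^\star(a)-\mu_0\le2^{2-h}+4\sum_{g<h}2^ge_{t,g}^2,\tag{14}$$
which is trivial for $h=0$.

**One run.** A stage has at most $J$ units, and each unit of stage $h$ has $\pi\ge2^{h-H}/(2J)$. By Lemma 3.4,
$$\mathbb E\sum_{t\le\tau}e_{t,h}^2\le O\big(L^5\hat D\,2^{H-h}\big).$$
A round assigned to stage $h$ plays an action of $\mathcal A_h$. By (14), the regret of the run is at most
$$\frac{4HT}{2^H-1}+O\big(HL^5\hat D\,2^H\big).$$
If $L^5\hat D\le T$, then $2^H$ is within a factor $2$ of $\sqrt{T/(L^5\hat D)}$, and this is $O(L^{7/2}\sqrt{T\hat D})$. Otherwise the trivial bound $2T$ is already of that order.

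**All runs.** We have $D(\hat\alpha)\le2D(\alpha)$ whenever $\hat\alpha\le2\alpha$. Indeed, given $\lambda$ in (1) for $\alpha$, use the same $\lambda$ if $\hat\alpha\ge\alpha$, and use $\lambda\alpha/\hat\alpha$ if $\hat\alpha<\alpha$.

There are $O(L)$ runs up to and including the first with $\hat\alpha\ge\alpha$. Each of them has $\hat\alpha<2\alpha$, and hence $\hat D\le4D(\alpha)$. By Lemma 3.3, further runs occur with probability at most $1/T$, so they add at most $2$ to the regret. ∎

### A.5 Proof of Theorem 3.5

Suppose first that $\alpha\ge2$ and $T\ge\alpha^{\max\{5,1/\beta\}}$. Let $\mathcal I$ be an independent set of size $\alpha$. Set
$$d=\Big\lfloor\frac{(\alpha T)^{\beta/(1+\beta)}}\alpha\Big\rfloor,\quad N=\alpha d,\quad n=\lfloor T/d\rfloor,\quad c=N^{1-1/\beta},\quad\varepsilon=\tfrac18\sqrt{\alpha/n}.$$
The condition on $T$ gives $d\ge1$ and $n\ge\alpha^3$. Also $c\le1$.

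**The instance.** There are $d$ phases of $n$ rounds each. Any leftover rounds have zero features and losses. Take orthonormal vectors $v_0$ and $v_{i,a}$, for $i\in[d]$ and $a\in\mathcal I$. In phase $i$, an action $a\in\mathcal I$ has feature $\sqrt c\,v_{i,a}$. Every other action has feature $v_0$ and constant loss $1/2$. By concavity and $\log(1+x)\le x^\beta/\beta$, the information gain is at most
$$\log(1+T/\lambda)+N\log\big(1+cT/(N\lambda)\big)\le(2/\beta)(T/\lambda)^\beta.$$

Independently in each phase, with probability $1/2$ no action is special, and otherwise a uniformly random $a\in\mathcal I$ is special. Losses in $\mathcal I$ are independent signs, with mean $-\varepsilon$ for a special action and mean $0$ otherwise. Since $\varepsilon^2\le N/(32T)$,
$$\|\theta^\star\|^2\le\frac14+\frac{d\varepsilon^2}c\le\frac14+\frac{N^{1+1/\beta}}{32\alpha T}\le1.$$

**One phase.** Condition on the history before the phase. Let $P_0$ be the law of the phase when no action is special, and $P_a$ its law when $a$ is special. Let $n_a$ count the plays of $a$, and $n_{\rm out}$ the plays outside $\mathcal I$.

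If $\mathbb E_0n_{\rm out}\ge n/\alpha$, the regret under $P_0$ is at least $n/(2\alpha)\ge\sqrt{\alpha n}/2$.

Otherwise, note that $a\in\mathcal I$ can be observed only by playing $a$ or by playing outside $\mathcal I$. Each observation contributes $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$ to the divergence. By the chain rule,
$$\frac1\alpha\sum_{a\in\mathcal I}\mathrm{KL}(P_0\|P_a)\le\frac{\varepsilon^2}\alpha\sum_{a\in\mathcal I}\mathbb E_0[n_a+n_{\rm out}]\le\frac{2\varepsilon^2n}\alpha=\frac1{32}.\tag{15}$$
By the inequalities of Pinsker and Jensen, the average of $\mathbb E_an_a$ over $a\in\mathcal I$ is at most $n/\alpha+n/8\le5n/8$. So the average regret under the laws $P_a$ is at least $3\varepsilon n/8$.

In both cases the phase costs $\Omega(\sqrt{\alpha n})$ under the prior. The total is $\Omega(d\sqrt{\alpha n})=\Omega(\sqrt{NT})$, and $N\ge\frac12(\alpha T)^{\beta/(1+\beta)}$. Some instance in the support of the prior attains this average.

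If $\alpha=1$, use the same construction with $2$ in place of $\alpha$ and any two actions as $\mathcal I$. Each divergence is at most $\varepsilon^2n=1/32$, so the conclusion of (15) still holds. ∎

### A.6 Proof of Theorem 3.6

Comparing with $\lambda=1$ in (1) shows that the chosen $\lambda$ is $O(KT)$. So it can be found by trying $O(L)$ values.

We drop the index $t$. The plans for $V$ form a convex set. For $\gamma\in[0,1]$,
$$C((1-\gamma)z+\gamma z')\preceq(1-\gamma)C(z)+\gamma C(z').$$
Let $F(z)=\operatorname{tr}\exp(X+\eta C(z))$ and $F_0=e\cdot\operatorname{tr}e^X$, so $F_0\ge2KT\ge8$. The plan $z_0$ with $U=I$ and zero weights has $C(z_0)\preceq I$, so $F(z_0)\le F_0$.

**Prices for a given plan.** Let $z$ be a plan with $F(z)\le F_0$, and let $\rho=\exp(X+\eta C(z))$. Then $\rho\succeq e^{-1}I$ and $\operatorname{tr}\rho\le F_0$. Let $\rho_0$ and $\rho_s$ be the diagonal blocks of $\rho$ corresponding to (3).

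Consider minimizing $\langle\rho,C(z')\rangle$ over plans $z'$ for $V$. This convex program is strictly feasible at $U=2I$ with zero weights. Attach a multiplier $\Lambda_a\succeq0$ to each constraint $U\succeq\psi_a\psi_a^\top$. By strong duality, the optimal value equals
$$\max\Big\{\sum_{a\in V}q_a(\Lambda_a)\ :\ \Lambda_a\succeq0,\ \sum_{a\in V}\Lambda_a\preceq\rho_0/\lambda\Big\},$$
where
$$q_a(\Lambda)=\min_{w\text{ admissible}}\Big\{\psi_a(w)^\top\Lambda\,\psi_a(w)+\sum_{\text{batches }s}r_s^{-2}w_s^\top\rho_sw_s\Big\}\ge0.$$

Any feasible multipliers give prices that satisfy (5). To see this, take a plan for $S$ and insert its weights into the minima that define $q_a$, for $a\in S$. Then use $\sum_{a\in S}\psi_a^\top\Lambda_a\psi_a\le\sum_{a\in S}\langle\Lambda_a,U\rangle\le\langle\rho_0,U\rangle/\lambda$. Lowering the prices preserves (5).

The optimal value is at most $\langle\rho,C(z_0)\rangle\le F_0$, so we may add the constraint $U\preceq4\lambda F_0I$ to the primal. Both feasible sets then have polynomial radius and contain a ball of inverse-polynomial radius. Both objectives have polynomial Lipschitz constants, and each $q_a$ is the value of a convex quadratic program. So the ellipsoid method solves both programs to any constant additive accuracy in polynomial time (Grötschel et al., 1988). Rounding the prices down, we obtain a plan $z'$ and prices $q\ge0$ that satisfy (5) and
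$$\langle\rho,C(z')\rangle\le q(V)+\tfrac12.$$

**Descent.** If $(z,q)$ satisfies (4), we stop. Otherwise $Y=\eta(C(z')-C(z))$ has $\langle\rho,Y\rangle\le-\eta/2$.

We have $\|C(z')\|\le e\langle\rho,C(z')\rangle\le e(F_0+\frac12)$ and $\eta\|C(z)\|\le1+\log F_0$. Both costs are positive semidefinite, so $\|Y\|\le4F_0$.

Let $\gamma=\eta/(64F_0^3)$. By Lemma B.2 and $e^{\gamma Y}\preceq I+\gamma Y+\gamma^2Y^2$,
$$F((1-\gamma)z+\gamma z')\le\operatorname{tr}(\rho e^{\gamma Y})\le F(z)-\frac{\gamma\eta}2+16\gamma^2F_0^3=F(z)-\frac{\gamma\eta}4.$$
Replace $z$ by $(1-\gamma)z+\gamma z'$ and repeat. Since $F\ge0$, this procedure, started at $z_0$, stops within $256F_0^4/\eta^2$ steps.

In Algorithm 1, every unit begins each round with $X_t\succeq-I$ and $\operatorname{tr}e^{X_t}\le(2KT)^3$. There are at most $KT$ units, and all other steps are explicit linear algebra in dimension at most $2KT$. ∎

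## B Auxiliary Lemmas

**Lemma B.1** (Motzkin and Straus, 1965). *Let $(W,E)$ be a simple undirected graph with independence number at most $\alpha$. For every $p\in\mathbb R^W_{\ge0}$,*
$$\sum_{a\in W}p_a^2+2\sum_{\{a,b\}\in E}p_ap_b\ge p(W)^2/\alpha.$$

**Lemma B.2** (standard trace inequalities). *For symmetric matrices $X$ and $Y$:*

1. *(Monotonicity) If $X\preceq Y$, then $\operatorname{tr}e^X\le\operatorname{tr}e^Y$.*
2. *(Tangent inequality) $\operatorname{tr}e^X\ge\operatorname{tr}e^Y+\langle e^Y,X-Y\rangle$.*
3. *(Golden–Thompson) $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*
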